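# The Few-Shot Capacity of Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

With $C$ classes, the self-supervised contrastive loss is within $O(1/C)$ of a supervised loss whose minimizers classify perfectly from one labeled example per class. We determine how much of this ability a minimizer of the self-supervised loss can have, in the unconstrained features model with embedding dimension $d$.

For tasks with a fixed number of classes, we find the exact limiting $m$-shot accuracy of the best minimizer under the best rotation-invariant probe. The optimal two-way error is $\Phi(-\sqrt{2m/d}\,\log C)$, so order $d/\log^2C$ shots are necessary. Nothing is assumed about the shapes of the classes. Every minimizer that attains this curve exhibits directional collapse, although its ordinary normalized within-class variance diverges.

For $C'$-way tasks with growing $C'$, the nearest-class-center classifier has a sharp threshold at $m=d\log C'/(2\log C\log(C/C'))$. In particular, its accuracy on all $C$ classes tends to zero whenever $m=o(d)$. Finally, we find the corresponding exponents for approximate minimizers. With superpolynomially many classes, within-class collapse is lost at excess loss $C^{-1}$, and one-shot transfer is lost at $C^{-3}$.

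## 1 Introduction

Contrastive learning (CL) trains an encoder without labels by matching views of the same sample and separating views of different samples. The encoder is then judged by how well a simple classifier performs on its features after seeing a few labels.

Luthra, Yang and Galanti [1] proposed to explain this performance through a supervised surrogate. They compared the decoupled contrastive loss (DCL) [2] with the negatives-only supervised contrastive loss (NSCL), which discards negatives from the anchor's class. The two losses differ by $O(1/C)$. For $d\ge C-1$, NSCL minimizers map each class to a single point, so one labeled example per class suffices.

As they note, nearby losses need not have similar minimizers, and they ask what weaker form of clustering CL retains. Their experiments suggest *directional collapse*: the class-distance-normalized variance (CDNV) stays large, while its component along the line joining two class means becomes small.

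Some DCL minimizers are useless for classification [3], so any guarantee must rely on training to select a good one. This leaves open how good the available minimizers are.

> ***How close can a minimizer of the self-supervised loss come to the few-shot performance of the supervised optimum, and what must it look like to get there?***

**Contributions.** We answer this question with matching upper and lower bounds. The impossibility results hold for every balanced labeling and every way of selecting a minimizer.

- **The optimal learning curve.** Thm. 1 gives the best possible accuracy on tasks with a fixed number of classes, over all minimizers and all rotation-invariant probes. It depends only on $m\log^2C/d$. Additional classes do compensate for missing supervision, but a bounded number of shots requires $C=e^{\Omega(\sqrt d)}$.
- **Directional collapse is necessary for optimality.** Thm. 2 characterizes the minimizers that attain the curve. Their directional CDNV vanishes, and their CDNV is asymptotic to $d/(4\log C)$. They are exactly the DCL minimizers with asymptotically smallest NSCL loss.
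- **A sharp threshold for many classes.** Thm. 3 shows that the best minimizer lets the nearest-class-center classifier separate $C^{r}$ classes and no more, to first order in the exponent, where $r=2m\log C/(d+2m\log C)$.
- **Approximate minimizers.** Thm. 4 shows that at excess loss $C^{-p}$, the best CDNV has exponent $(p-1)/(p+1)$ in $d$. The required number of shots has exponent $(p-3)_+/(p+1)$.

## 2 Related Work

**Theoretical analyses of CL.** Wang and Isola [4] identified the optimal contrastive encoders as those that are aligned and uniform on the sphere. Normalized isotropic Gaussian embeddings, as advocated in [5], are also uniform, so Thms. 1–3 apply to them. Wang and Liu [6] observed a tension between uniformity and semantic grouping. Saunshi et al. [3] showed that the *worst* minimizer fails when augmentations do not overlap. We determine the performance of the *best* one.

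**Directional collapse.** Follow-up work to [1] couples CL and NSCL over finite training horizons [7] and sharpens the few-shot error bound [8]. For whitened features, [9] expresses the directional CDNV of a binary task exactly and bounds its few-shot error from above, with a term of order $d/m$. These few-shot guarantees, like the analyses in [10, 11], take the class geometry as given. We optimize over all geometries that the loss permits, and prove converses.

**Lower bounds from symmetry.** Rotation invariance is a known source of lower bounds for specific targets [12, 13], and for general targets under noisy gradient descent [14]. For Gaussian classes with mean separation $R$, the ratio $mR^4/d$ is known to govern the error [15]. Our main step reduces *arbitrary* classes to a Gaussian problem, using the spherical Brascamp–Lieb inequality [16, 17]. Other borrowed tools are credited where they are used.

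## 3 Theoretical Analysis

**Setup.** There are $C$ equally likely classes, and $\beta>0$ is a fixed inverse temperature ($\beta=1$ in [1]). Let $v,v^+$ be independent views of one random sample, and let $v^-$ be a view of an independent sample. For an encoder $f$ with values in $\mathbb R^d\setminus\{0\}$, the population DCL loss is

$$
\mathcal L^{\rm DCL}(f)=-\beta\,\mathbb E\,\mathrm{sim}(f(v),f(v^+))+\mathbb E_v\log\mathbb E_{v^-}e^{\beta\,\mathrm{sim}(f(v),f(v^-))},
$$

where $\mathrm{sim}$ is cosine similarity. The loss $\mathcal L^{\rm NSCL}$ conditions the inner expectation on $v^-$ having a different label from $v$.

We rescale embeddings to $z=\sqrt d\,f(v)/\|f(v)\|$ and write $\sigma$ for the uniform law on the sphere of radius $\sqrt d$. Let $\nu_c$ be the law of $z$ in class $c$, with mean $\mu_c$, covariance $\Sigma_c$ and second moment $M_c$. Put $\nu=\mathrm{Avg}_c\,\nu_c$. The CDNV and directional CDNV of [1] are

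$$
V_{ij}=\frac{\operatorname{tr}\Sigma_i}{\|\mu_i-\mu_j\|^2},\qquad
\tilde V_{ij}=\frac{(\mu_i-\mu_j)^\top\Sigma_i(\mu_i-\mu_j)}{\|\mu_i-\mu_j\|^4}.
$$

We use the population form of the unconstrained features model of [1]. The data law is nonatomic on a standard Borel space, each view measurably determines its sample and label, and $f$ is any measurable map. Every tuple $(\nu_c)$ is then realized by an augmentation-invariant encoder.

The *excess loss* is

$$
\varepsilon(f)=\mathcal L^{\rm DCL}(f)+\beta-\log Z,\qquad Z=\int e^{\beta\langle z,z'\rangle/d}\,d\sigma(z').
$$

It is nonnegative. It vanishes exactly when $z$ is augmentation-invariant and $\nu=\sigma$ (Lemma 1).

**Few-shot tasks.** A $C'$-way $m$-shot task draws $C'$ distinct classes uniformly, $m$ independent labeled embeddings from each, and a query $z$ from a uniformly chosen one of them. Accuracy is the probability of naming the query's class.

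A *probe* is any randomized rule that accesses these embeddings only through their inner products. It may know $f$ and the identities of the chosen classes. This includes nearest neighbors, and linear or multilayer probes trained by gradient descent from an isotropic initialization. Some such restriction is needed, since otherwise the labels could be hard-coded into the probe. It is also natural, because the loss does not determine the orientation of $f$.

With empirical class means $\hat\mu_j$, the *class-mean probe* maximizes $\langle z,\hat\mu_j\rangle$. The *nearest-class-center classifier* (NCC) minimizes $\|z-\hat\mu_j\|$.

All limits are along sequences of problems with $C\to\infty$. "Most pairs" means a $1-o(1)$ fraction of the pairs $i\ne j$. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

### 3.1 The Best Few-Shot Accuracy of a Self-Supervised Minimizer

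Suppose first that each class resembles a spherical cap of measure $1/C$. A query then has inner product about $2\log C$ with its class mean, and estimating that mean adds noise of variance about $d/m$. This suggests the accuracy

$$
\Psi_{C'}(\lambda)=\mathbb E_{g\sim N(0,1)}\big[\Phi(g+\sqrt\lambda)^{C'-1}\big],\qquad \lambda\approx\frac{4m\log^2C}{d}.
$$

Classes could instead be thin slabs, unions of many pieces or irregular sets, and a nonlinear probe could try to exploit this structure. The following theorem shows that none of this helps.

**Theorem 1.** *Fix $C'\ge2$, and suppose that $m\ge1$ and $4m\log^2C/d\to\lambda\in[0,\infty)$. For all DCL minimizers and all probes,*

$$
\limsup\ \mathrm{accuracy}\ \le\ \Psi_{C'}(\lambda).
$$

*There are DCL minimizers for which the accuracy of the class-mean probe converges to $\Psi_{C'}(\lambda)$. If $m\to\infty$, the same holds for NCC.*

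Here $\Psi_{C'}(0)=1/C'$ and $\Psi_2(\lambda)=\Phi(\sqrt{\lambda/2})$. For example, take $d\ge C-1$ and $m=o(d/\log^2C)$. The DCL and NSCL losses converge to each other uniformly, and every NSCL minimizer has accuracy one. Yet every DCL minimizer is asymptotically at chance.

### 3.2 Characterizing the Optimal Representations

**Theorem 2.** *In the setting of Thm. 1, let $\lambda>0$. For a sequence of DCL minimizers, the following are equivalent.*

1. *Some probe has accuracy converging to $\Psi_{C'}(\lambda)$.*
2. *The class-mean probe has accuracy converging to $\Psi_{C'}(\lambda)$.*
3. *$\mathrm{Avg}_c\|\mu_c\|^2=(2+o(1))\log C$.*
4. *The NSCL loss is within $o\big(\frac{\log C}{Cd}\big)$ of its infimum over DCL minimizers.*

*When they hold, most pairs of classes satisfy*

$$
\mathrm{sim}(\mu_i,\mu_j)=o(1),\qquad \tilde V_{ij}=o(1),\qquad V_{ij}=(1+o(1))\frac{d}{4\log C}\to\infty.
$$

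Optimal transfer therefore forces the combination observed in [1]: small directional CDNV and large CDNV. The supervised loss does identify the best self-supervised minimizers. It does so at the scale $\log C/(Cd)$, which an $O(1/C)$ comparison of the losses cannot resolve.

### 3.3 Tasks with Many Classes

Define

$$
m^*=\frac{d\,\log C'}{2\log C\,\log(C/C')},
$$

with $m^*=\infty$ when $C'=C$.

**Theorem 3.** *Suppose that $C'\to\infty$, $\log^4C=o(d)$ and $m=o(d)$. Fix $\eta\in(0,1)$.*

1. *If $m\le(1-\eta)m^*$, the NCC accuracy of every DCL minimizer tends to $0$.*
2. *If $m\ge(1+\eta)m^*$, there are DCL minimizers whose NCC accuracy tends to $1$.*

In particular, classification among all $C$ classes, or any fixed fraction of them, needs $\Omega(d)$ shots *per class*. For such tasks the benefit of large $C$ seen in Thm. 1 disappears.

### 3.4 Approximate Minimizers

Mapping each class to an independent uniform point gives expected excess loss $O(1/C)$ and perfect one-shot accuracy. The next theorem describes what happens below this level.

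**Theorem 4.** *Fix $p>1$ and $\eta>0$. Suppose that $d\to\infty$, $\log d\ll\log C\le d^{o(1)}$, and $C'\to\infty$ with $C'\le d^{o(1)}$.*

1. *If $\varepsilon(f)=O(C^{-p})$, then $V_{ij}\ge d^{\frac{p-1}{p+1}-\eta}$ for most pairs. If also $m\le d^{\frac{p-3}{p+1}-\eta}$, the NCC accuracy tends to $0$.*
2. *There are encoders with $\varepsilon(f)\le C^{-p}$ such that $V_{ij}\le d^{\frac{p-1}{p+1}+\eta}$ and $\tilde V_{ij}=o(1)$ for most pairs. Their NCC accuracy tends to $1$ whenever $m\ge d^{\frac{p-3}{p+1}+\eta}$.*

For $1<p<3$, ordinary collapse is impossible, but directional collapse still permits one-shot transfer. For $p>3$, no encoder permits it with NCC.

Part 1 holds for every balanced data law, including an empirical one. It therefore covers the exact minimizers of the finite-sample loss of [1]. On $N$ samples, that loss equals ours up to an additive constant and an $O(1/N)$ error. Independent uniform embeddings have expected excess $O(1/N)$ by Lemma 1. Hence part 1 applies on the training set whenever $N\ge C^p$.

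## 4 Discussion, Limitations, and Future Work

Self-supervised and supervised CL become close in loss at rate $1/C$. Whether their minimizers can be close in few-shot performance is decided by a different quantity, $m\log^2C/d$, and the best self-supervised minimizers are directionally collapsed.

The results are asymptotic, and we report no experiments. They concern the embedding on which the loss is computed, not the features before a projection head. Thms. 1–3 use exact uniformity, which overlapping augmentations or a restricted architecture can prevent. Thm. 4 shows that even a very small excess loss changes the answer. Thms. 3 and 4 treat NCC only, and probes that pool information across many classes may do better. Finally, we characterize the best minimizers but do not show that training finds them.

## Appendix A. Preliminaries

Throughout, $L=\log C$. The symbols $o_P$ and $O_P$ refer to all randomness, including the choice of classes. "With high probability" means with probability $1-o(1)$. Constants may depend on fixed parameters.

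Let $k(z,z')=e^{\beta\langle z,z'\rangle/d}/Z$, so that $\int k(z,\cdot)\,d\sigma=1$. For a probability measure $\pi$ on the sphere, define

$$
\Delta(\pi)=\iint k\,d\pi\,d\pi-1=\frac1Z\sum_{t\ge1}\frac{\beta^t}{t!\,d^t}\Big\|\int z^{\otimes t}\,d(\pi-\sigma)\Big\|^2. \tag{1}
$$

This vanishes only for $\pi=\sigma$. The next lemma is a quantitative form of the characterization in [4].

**Lemma 1.** *There is $c_\beta>0$ with $\varepsilon(f)\ge c_\beta\Delta(\nu)$. For augmentation-invariant $f$, also $\varepsilon(f)\le\Delta(\nu)$. Moreover, for every $\pi$, the function $h=\int k(\cdot,z')\,d\pi(z')$ satisfies $\int(h-1)^2d\pi=O(\Delta(\pi))$.*

*Proof.* Let $U=\int\log h\,d\pi$. Then $U\le\int(h-1)\,d\pi=\Delta(\pi)$.

Let $W$ be the mass of the measure $w=\pi/h$. Nonnegativity of (1), followed by $2ab\le a^2+b^2$, gives

$$
W^2\le\iint k\,dw\,dw\le\iint k(z,z')\,h(z)^{-2}\,d\pi\,d\pi=W.
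$$

Thus $W\le1$, a maximum-diversity inequality as in [18]. Since $h\in[e^{-2\beta},e^{2\beta}]$, there are $c,c'>0$ with

$$
U\ge\int(\log h+h^{-1}-1)\,d\pi\ge c\int(h-1)^2d\pi,\qquad
\Delta(\pi)-U\le c'\int(h-1)^2d\pi.
$$

Finally, for $\pi=\nu$ we have $\varepsilon(f)=U+\beta\,\mathbb E[1-\mathrm{sim}(f(v),f(v^+))]$. ∎

For a minimizer, $\mathrm{Avg}_c\nu_c=\sigma$. In particular,

$$
\nu_c\le C\sigma,\qquad \mathrm{Avg}_{c'\ne c}\,\nu_{c'}\le2\sigma,\qquad \mathrm{Avg}_{c'\ne c}\,M_{c'}\preceq2I. \tag{2}
$$

The following is a version of the classical level-one inequality.

**Lemma 2.** *Let $z\sim\nu_c\le C\sigma$, let $P$ be an orthogonal projection of rank $h$, and put $b=\sqrt{2Ld/(d-1)}$. Then, for $t\ge0$,*

$$
\Pr(\|Pz\|>\sqrt h+b+t)\le e^{-t^2/4},\qquad \mathbb E\|Pz\|^2\le(\sqrt h+b+2)^2.
$$

*Consequently, as $C,d\to\infty$:*

- *$\|\mu_c\|^2\le\|M_c\|_{\rm op}\le(2+o(1))L$;*
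- *the $h$-th largest eigenvalue of $M_c$ is at most $2+O(L/h)$, and $\operatorname{tr}M_c^2=O(d+L^2)$;*
- *$\langle z-\mu_c,v\rangle$ is sub-Gaussian with variance proxy $O(L\|v\|^2)$.*

*Proof.* Concentration on the sphere gives $\sigma(\|Pz\|>\sqrt h+u)\le e^{-(d-1)u^2/(2d)}$. Multiply by $C$ and take $u=b+t$. Integrating gives the moment bound. For the consequences, project onto a line or onto the top $h$ eigenvectors. ∎

**Lemma 3.** *Let $\pi$ be a law on a unit sphere, with finite relative entropy to the uniform law $\sigma_0$. Let $E$ be a random subspace with $\mathbb EP_E\preceq aI$. Writing $\pi_E$ for the image of $\pi$ under $P_E$,*

$$
\mathbb E\,\mathrm{KL}(\pi_E\,\|\,(\sigma_0)_E)\le2a\,\mathrm{KL}(\pi\,\|\,\sigma_0).
$$

*Proof.* The inequality of [17] states that if $\sum_ic_iP_{E_i}\preceq I$ with $c_i>0$, and $g_i\ge0$ depends only on $P_{E_i}z$, then

$$
\int\prod_i g_i^{c_i/2}\,d\sigma_0\le\prod_i\Big(\int g_i\,d\sigma_0\Big)^{c_i/2}.
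$$

Take $g_i$ to be the marginal densities of $\pi$. The variational formula for entropy gives $\sum_ic_i\mathrm{KL}(\pi_{E_i}\|(\sigma_0)_{E_i})\le2\,\mathrm{KL}(\pi\|\sigma_0)$. Apply this to independent copies of $E$ and use the law of large numbers. ∎

**Lemma 4.** *If $L=o(d)$, some minimizer has class means of a common norm that is at least $(1-O(\sqrt{L/d}))\,\mathbb E\max_{c\le C}g_c$, where the $g_c$ are independent standard normals.*

*Proof.* Let $n=\lfloor d/2\rfloor$, draw $a_1,\dots,a_n$ independently and uniformly from $\mathbb Z_C$, and set

$$
w_c=n^{-1/2}\big(e^{2\pi\mathrm i\,a_jc/C}\big)_{j\le n}\in\mathbb C^n\subseteq\mathbb R^d.
$$

By Hoeffding's inequality and a union bound, some choice has $\langle w_c,w_{c'}\rangle\le O(\sqrt{L/d})$ for all $c\ne c'$. The group $\mathbb Z_C$ permutes these unit vectors transitively by isometries. Their Voronoi cells are therefore congruent and have measure $1/C$.

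Let $\nu_c$ be uniform on cell $c$. Then $\|\mu_c\|\ge\langle\mu_c,w_c\rangle=\mathbb E_\sigma\max_{c'}\langle z,w_{c'}\rangle$. Replacing $z$ by a standard Gaussian vector, whose expected norm is at most $\sqrt d$, can only decrease this value. The Sudakov–Fernique inequality completes the proof. ∎

## Appendix B. Proof of Thm. 1

Let $c_1,\dots,c_{C'}$ be the chosen classes. Let $X_j$ be the $d\times m$ matrix of labeled embeddings from $c_j$, and let $X=[X_1,\dots,X_{C'}]$. It has $n=C'm=O(d/L^2)$ columns. Draw candidate queries $z_j\sim\nu_{c_j}$ independently. The actual query is $z_J$ for a uniform index $J$.

Let $P_j$ project onto the eigenspaces of $M_{c_j}$ with eigenvalue above $\sqrt L$, and put $p_j=P_jz_j$. By Lemma 2, $P_j$ has rank $O(\sqrt L)$, and

$$
\mathbb E[\|p_j\|^2\mid c_j]\le(2+o(1))L,\quad \|p_j\|^2\le(2+o_P(1))L,\quad \|P_jX_j\|_F^2\le(2+o_P(1))mL. \tag{3}
$$

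**Step 1: the labeled points are nearly orthogonal.** For independent columns with law $\sigma$, all singular values of $X$ are within $O(\sqrt n)+t$ of $\sqrt d$, except with probability $2e^{-ct^2}$ [19, Thm. 5.58]. Our law has density at most $C^n$ relative to that one. Taking $t^2=2nL/c=o(d)$ makes the failure probability tend to zero.

Lemma 2 also gives $\mathbb E\|P_jX\|_F^2=O(nL)=o(d)$. Hence there is an event $G$ of probability $1-o(1)$, determined by the classes and $X$, on which

$$
\|X^\top X/d-I\|_{\rm op}=o(1),\qquad \max_j\|P_jX\|_F^2=o(d).
$$

On $G$, define

$$
Y=(X^\top X)^{-1/2}X^\top z_J,\qquad a_j=(X^\top X)^{-1/2}X^\top p_j.
$$

A probe is a randomized function of the classes, $X$ and $Y$.

**Step 2: reduction to Gaussian noise.** We claim that, jointly with the classes, $X$, $(p_j)_j$ and $J$, and up to $o(1)$ in total variation,

$$
Y=a_J+g,\qquad g\sim N(0,I_n)\text{ independent of these variables}. \tag{4}
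$$

Condition on $J=j$ and on $c_j$. Write $z_j=p_j+\rho\theta$, where $\rho^2=d-\|p_j\|^2$ and $\theta$ is a unit vector in $\ker P_j$. Let $E$ be the column span of $(I-P_j)X$ on $G$, and let $E=\{0\}$ otherwise. The subspace $E$ is independent of $z_j$.

On $G$, the Gram matrix of $(I-P_j)X$ is at least $(d/2)I$. Therefore

$$
P_E\preceq\frac2d(I-P_j)XX^\top(I-P_j).
$$

By (2) and the definition of $P_j$,

$$
\mathbb EP_E\preceq\frac{2m}{d}(\sqrt L+2C')\,I=O(L^{-3/2})\,I.
$$

By the chain rule, the conditional law of $\theta$ given $p_j$ has average relative entropy at most $\mathrm{KL}(\nu_{c_j}\|\sigma)\le L$ to the uniform law. Lemma 3 reduces this to $O(L^{-1/2})$ for $P_E\theta$. On $G$, the vector $Y$ depends on $\theta$ only through $P_E\theta$. Pinsker's inequality therefore lets us replace $\theta$ by an independent uniform unit vector in $\ker P_j$.

Let $d'=\dim\ker P_j$. For uniform $\theta$, the vector $\sqrt{d'}P_E\theta$ is within $2(n+3)/(d'-n-3)=o(1)$ in total variation of a standard Gaussian on $E$ [20]. Since $\rho^2/d'=1+O_P(L/d)$, the change of scale costs $O_P(\sqrt nL/d)=o_P(1)$.

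After these replacements, $Y$ is Gaussian with mean $a_j$ and covariance

$$
I-(X^\top X)^{-1/2}X^\top P_jX(X^\top X)^{-1/2}.
$$

The subtracted matrix is positive semidefinite with trace $o(1)$. Removing it costs $o(1)$ in total variation, which proves (4).

**Step 3: the signals are orthogonal and have bounded energy.** For $i\ne j$, (2) and (3) give $\mathbb E\|X_i^\top p_j\|^2\le2m\,\mathbb E\|p_j\|^2=o(d)$. Also,

$$
\|X_j^\top p_j\|^2\le\|P_jX_j\|_F^2\,\|p_j\|^2\le(\lambda+o_P(1))\,d.
$$

Thus $X^\top p_j/\sqrt d$ is supported on block $j$ up to $o_P(1)$. It follows that

$$
\langle a_i,a_j\rangle=o_P(1)\ \ (i\ne j),\qquad \|a_j\|^2=\|X_j^\top p_j\|^2/d+o_P(1)\le\lambda+o_P(1). \tag{5}
$$

**Step 4: the upper bound.** Reveal all the $a_j$ to the probe. In the model (4), the best conditional accuracy is

$$
F=\frac1{C'}\,\mathbb E_g\max_j e^{\langle a_j,g\rangle-\|a_j\|^2/2}.
$$

This is a continuous function of the Gram matrix of $(a_j)$, and it is at most one.

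For a diagonal Gram matrix with entries $t_j$, it equals $\frac1{C'}\mathbb E\max_je^{B_j(t_j)-t_j/2}$, where the $B_j$ are independent Brownian motions. This is strictly increasing in each $t_j$ by conditional Jensen, because each exponential is a martingale whose future values have support $(0,\infty)$. When all $t_j=\lambda$, the optimal rule picks the largest coordinate, so $F=\Psi_{C'}(\lambda)$. The upper bound now follows from (5).

**Step 5: attainment.** Suppose that $\mathrm{Avg}_c\|\mu_c\|^2=(2+o(1))L$. The minimizer of Lemma 4 has this property. By the uniform upper bound in Lemma 2, $\|\mu_{c_j}\|^2=(2+o_P(1))L$.

Since $\mu_c\mu_c^\top\preceq M_c$, we have $\|(I-P_j)\mu_{c_j}\|^2\le\sqrt L$. Hence (3) gives

$$
\mathbb E[\|p_j-\mu_{c_j}\|^2\mid c_j]=o_P(L).
$$

The same bound holds for $P_j\hat\mu_j$ in place of $p_j$, by convexity.

Let $\mathbf 1_j$ be the indicator vector of block $j$, and let $e_j=(X^\top X)^{1/2}\mathbf 1_j/\sqrt{md}$. The $e_j$ are asymptotically orthonormal, and $\langle e_j,Y\rangle=\sqrt{m/d}\,\langle\hat\mu_j,z_J\rangle$. By the last display and Step 3,

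$$
\langle e_j,a_J\rangle=\sqrt{m/d}\,\langle\hat\mu_j,p_J\rangle=\sqrt\lambda\,\mathbf 1\{j=J\}+o_P(1).
$$

By (4), the accuracy of the class-mean probe converges to $\Psi_{C'}(\lambda)$.

NCC subtracts $\|\hat\mu_j\|^2/2$ from the $j$-th score. Given the class, $\|\hat\mu_j\|^2$ has mean $d/m+(1-1/m)\|\mu_{c_j}\|^2$. By Lemma 2, its variance is $O(L^2/m+d/m^2)$. If $m\to\infty$, these terms differ between classes by $o_P(\sqrt{d/m})$, so the limit is unchanged. ∎

## Appendix C. Proof of Thm. 2

We keep the notation of Appendix B. Step 5 proves 3 ⇒ 2, and 2 ⇒ 1 is immediate.

**1 ⇒ 3.** By (5) and the strict monotonicity in Step 4, attaining the bound forces $\|a_j\|^2\to\lambda$ in probability. Since $\lambda>0$, this gives $\|X_j^\top p_j\|^2/m=(4+o_P(1))L^2$. Taking expectations and using (3),

$$
(4-o(1))L^2\le\mathbb E\operatorname{tr}(P_jM_{c_j})^2\le(2+o(1))L\;\mathbb E\|M_{c_j}\|_{\rm op}.
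$$

Together with Lemma 2, this shows that $\|M_{c_j}\|_{\rm op}=(2+o_P(1))L$.

Let $w_j$ be a top unit eigenvector of $M_{c_j}$. Orient it so that $\pi_j=\nu_{c_j}(\langle z,w_j\rangle>0)\ge1/2$. By (3), the part of $p_j$ orthogonal to $w_j$ is $o_P(\sqrt L)$. The variable $\langle z_j,w_j\rangle^2$ has mean $(2+o(1))L$, and its expected excess over $2L$ is $o(L)$ by Lemma 2. It therefore equals $(2+o_P(1))L$. Thus

$$
p_j=s_j\sqrt{2L}\,w_j+o_P(\sqrt L),
$$

where the sign $s_j$ is positive with probability $\pi_j$, independently of $X$ given the classes.

With high probability the error lies in the range of $P_j$, and $\|P_jX\|_{\rm op}=O_P(\sqrt{d/L})$. Consequently $a_j=s_jb_j+o_P(1)$, where $b_j=\sqrt{2L}(X^\top X)^{-1/2}X^\top w_j$. The $b_j$ depend only on the classes and $X$, and their Gram matrix is $\lambda I+o_P(1)$.

Now use (4) without revealing the signs. The accuracy is at most $\mathbb EH(\pi)+o(1)$, where

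$$
H(\pi)=\frac{e^{-\lambda/2}}{C'}\,\mathbb E_g\max_j\Big[\pi_je^{\sqrt\lambda g_j}+(1-\pi_j)e^{-\sqrt\lambda g_j}\Big]
$$

and the $g_j$ are independent standard normals. Moving the average over signs outside the maximum gives $H\le\Psi_{C'}(\lambda)$.

This inequality is strict if some $\pi_j<1$. Indeed, when $|g_j|>\max_{i\ne j}|g_i|$, the sign $s_j$ decides whether $j$ is the maximizing index. By continuity of $H$ on $[1/2,1]^{C'}$, we must have $\pi_j\to1$ in probability. Hence $\langle\mu_{c_j},w_j\rangle=(1+o_P(1))\sqrt{2L}$, which gives 3.

**3 ⇔ 4.** Let $h_c=\int k(\cdot,z')\,d\nu_c(z')$. For a minimizer, $\mathrm{Avg}_ch_c=1$. Therefore

$$
\mathcal L^{\rm DCL}-\mathcal L^{\rm NSCL}=-\mathrm{Avg}_c\int\log\Big(1-\frac{h_c-1}{C-1}\Big)d\nu_c=\frac{1+O(1/C)}{C}\,\mathrm{Avg}_c\,\Delta(\nu_c),
$$

where Lemma 1 controls the quadratic term of the logarithm.

For $t\ge2$, the bound $|\langle z,z'\rangle|\le d$ and Lemma 2 give

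$$
d^{-t}\Big\|\int z^{\otimes t}d(\nu_c-\sigma)\Big\|^2\le\frac{2(\operatorname{tr}M_c^2+d)}{d^2}=O(1/d).
$$

Since $Z=1+O(1/d)$, equation (1) yields

$$
\mathcal L^{\rm DCL}-\mathcal L^{\rm NSCL}=\frac{\beta\,\mathrm{Avg}_c\|\mu_c\|^2+O(1)}{Cd}.
$$

By Lemmas 2 and 4, the supremum of $\mathrm{Avg}_c\|\mu_c\|^2$ over minimizers is $(2+o(1))L$. This proves the equivalence.

**Geometry.** For a random pair $i\ne j$, (2) gives $\mu_j^\top M_i\mu_j=O_P(L)$. This bounds both $\langle\mu_i,\mu_j\rangle^2$ and $\mu_j^\top\Sigma_i\mu_j$. Under condition 3, the means are therefore nearly orthogonal, and $\|\mu_i-\mu_j\|^2=(4+o_P(1))L$. Moreover,

$$
\mu_i^\top\Sigma_i\mu_i\le\|\mu_i\|^2\big(\|M_i\|_{\rm op}-\|\mu_i\|^2\big)=o_P(L^2).
$$

Hence $\tilde V_{ij}=o_P(1)$. The formula for $V_{ij}$ follows from $\operatorname{tr}\Sigma_i=d-\|\mu_i\|^2$. ∎

## Appendix D. Proof of Thm. 3

Set

$$
s=d/m\to\infty,\qquad L'=\log C',\qquad r_*=L'/L,\qquad s_*=d/m^*=2L(1-r_*)/r_*.
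$$

Also let $A^2=12L+2s$ and $\gamma=AL/\sqrt m$. Since $L^4=o(d)$, we have $\gamma=o(s)$. If $s=O(L^2)$, we also have $\gamma=o(L)$.

**Lemma 5.** *Let $a$ be the mean of $m$ samples from $\nu_c\le C\sigma$, let $\xi=a-\mu_c$, and fix $v\in\mathbb R^d$. With probability $1-O(C^{-2})$,*

$$
\|a\|\le A,\qquad |\langle\xi,v\rangle|=O(\|v\|L/\sqrt m),\qquad \|a\|^2=\|\mu_c\|^2+s+O(\gamma).
$$

*For an independent $z\sim\nu_c$, we also have $\mathbb E\langle z,\xi\rangle^2=O(s)$.*

*Proof.* Let $a^{(i)}=(z_1+\dots+z_i)/m$. For samples from $\sigma$, we have $\mathbb Ee^{\langle v,a^{(i)}\rangle}\le e^{\|v\|^2/(2m)}$. Integrating over a Gaussian $v$ gives $\mathbb Ee^{m\|a^{(i)}\|^2/4}\le2^{d/2}$. Changing measure costs at most $C^m$, so under $\nu_c$ we get $\Pr(\|a^{(i)}\|>A)\le C^{-2m}$. A union bound covers all $i\le m$.

The second estimate follows from sub-Gaussianity in Lemma 2. For the third, expand

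$$
\|a\|^2=s+\frac2m\sum_i\langle a^{(i-1)},z_i-\mu_c\rangle+\frac2{m^2}\sum_i(m-i)\langle z_i,\mu_c\rangle.
$$

Stop the middle term when $\|a^{(i-1)}\|$ first exceeds $A$. It is then a sub-Gaussian martingale with total variance proxy $O(A^2L/m)$. The last term has mean $(1-1/m)\|\mu_c\|^2$ and variance proxy $O(L^2/m)$. Both deviations are $O(\gamma)$ with the required probability.

Finally, $\mathbb E\langle z,\xi\rangle^2\le\operatorname{tr}M_c^2/m=O(s)$. ∎

**Part 1.** We use a change of measure, as in converses for channel coding [21]. The idea is to modify the query so that it carries less than $\log C'$ information, without reducing its NCC margin.

Let $y$ be the true class, $z$ the query, and $a=\mu_y+\xi$ the empirical mean of class $y$. Write $S(v,a)=\langle v,a\rangle-\|a\|^2/2$ for the NCC score.

Fix $0<\delta\le\eta/8$ and let $N=\lfloor\delta C'\rfloor$. Independently of $(y,a,z)$, draw a uniform $N$-subset $\mathcal J\subset[C]$ with fresh empirical means $a_j$. Put $T(v)=\max_{j\in\mathcal J}S(v,a_j)$.

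The event $y\notin\mathcal J$ has probability at least $1-\delta$. Conditionally on it, $\mathcal J$ is distributed as $N$ of the wrong classes in the task. Thus

$$
\mathrm{accuracy}\le\Pr\big(S(z,a)\ge T(z)\big)+\delta. \tag{6}
$$

On the other hand, $y$ is exchangeable with $N-1$ random members of $\mathcal J\setminus\{y\}$. So any $v$ independent of the classes and empirical means satisfies

$$
\Pr\big(S(v,a)>T(v)\big)\le1/N. \tag{7}
$$

*Parameters.* Define

$$
r=\frac{2L}{2L+s},\qquad \Gamma=r(1-r)L=\frac{r^2s}{2},\qquad B=(1-r)L'.
$$

The hypothesis $s_*\le(1-\eta)s$ says that $r(1-r_*)\le(1-\eta)r_*(1-r)$. It follows that

$$
L'-rL\ge\eta B,\qquad \Gamma\le B. \tag{8}
$$

Also $B\to\infty$. Indeed, $B\ge L'/3$ when $s\ge L$, and $B\ge\Gamma\ge2s/9$ otherwise.

*The modified query.* With independent $R\sim\chi_d$ and $g\sim N(0,I_d)$, let

$$
u=\frac{R}{\sqrt d}\,z,\qquad u'=ru+\sqrt{1-r^2}\,g,\qquad v=u'+\kappa\xi,\qquad \kappa=(1+\delta)r+\frac{B^{1/4}}{\sqrt s}.
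$$

Because $\nu=\sigma$, the pair $(u,u')$ consists of $r$-correlated standard Gaussian vectors, independent of $T$. By Lemma 5, $T$ is $A$-Lipschitz with high probability. We follow the margin $S(\cdot,a)-T(\cdot)$ through three moves.

- *From $z$ to $u$.* Here $z-u=O_P(d^{-1/2})\,u$. Both $|\langle u,a\rangle|$ and $\max_j|\langle u,a_j\rangle|$ are $O_P(A\sqrt L)$. The margin therefore changes by $o_P(\sqrt s)$.
- *From $u$ to $u'$.* An $A$-Lipschitz function satisfies $\mathbb E(T(u')-T(u))^2\le2(1-r)A^2=O(s)$, by its Hermite expansion. Lemmas 2 and 5 give $\langle u,a\rangle\le(2+o_P(1))L+O_P(\sqrt s)$. Also $\sqrt{1-r^2}\langle g,a\rangle=O_P(\sqrt s)$. Since $2L(1-r)=rs$, the margin falls by at most $(1+o_P(1))rs+O_P(\sqrt s)$.
- *From $u'$ to $v$.* Lemma 5 gives $\langle\xi,a\rangle=(1+o_P(1))s$ and $\max_j|\langle\xi,a_j\rangle|=o_P(s)$. The margin rises by $(1+o_P(1))\kappa s$.

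Since $\kappa s=(1+\delta)rs+B^{1/4}\sqrt s$ and $B\to\infty$, the net change is positive with high probability. By (6),

$$
\mathrm{accuracy}\le\Pr\big(S(v,a)>T(v)\big)+\delta+o(1). \tag{9}
$$

*The likelihood ratio.* Given $y$, the vector $u$ has a density $\varphi\le C$ relative to the standard Gaussian law. The density of $u'$ is $U_r\varphi$, where $U_r$ is the Ornstein–Uhlenbeck operator.

Compare our joint law with the one in which $v$ is an independent standard Gaussian. The log-likelihood ratio is

$$
\ell=\log U_r\varphi(u')+\kappa\langle u',\xi\rangle+\tfrac12\kappa^2\|\xi\|^2.
$$

Nelson's inequality [22] states that $\|U_r\varphi\|_{1+\theta}\le\|\varphi\|_{1+\theta r^2}$ for $\theta>0$. It gives

$$
\mathbb E\big[U_r\varphi(u')^\theta\big]\le\exp\Big(\theta r^2L\,\frac{1+\theta}{1+\theta r^2}\Big)\le\exp(\theta r^2L+2\theta^2\Gamma).
$$

Taking $\theta=\Gamma^{-1/2}$ shows that $\log U_r\varphi(u')\le r^2L+O_P(\sqrt\Gamma)$.

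Next, $\kappa\langle u',\xi\rangle=O_P(\kappa\sqrt s)=O_P(\sqrt B)$. Since $\|\xi\|^2=(1+o_P(1))s$, the last term of $\ell$ is $(1+\delta)^2\Gamma+o_P(B)$. Using $r^2L+\Gamma=rL$ and (8), with high probability

$$
\ell\le rL+3\delta B+o_P(B)\le L'-\eta B/2.
$$

By (7), the probability in (9) is at most $o(1)+C'e^{-\eta B/2}/N$, which tends to zero. Since $\delta$ can be arbitrarily small, part 1 follows.

**Part 2.** Use the minimizer of Lemma 4, and define $t$ by $\bar\Phi(t)=1/C$. Standard estimates for Gaussian maxima give $t^2=(2+o(1))L$ and $\mathbb E\max_cg_c=t+O(1/t)$. Since $L^3=o(d)$, Lemma 4 yields $\|\mu_c\|\ge t-O(1/t)$.

A one-dimensional marginal of $\sigma$ has density proportional to $(1-x^2/d)_+^{(d-3)/2}$. This density is at most an absolute constant times the standard normal density. So for $z\sim\nu_c\le C\sigma$, the variable $\zeta=\langle z,\mu_c\rangle/\|\mu_c\|$ has $\mathbb E(\zeta-t)_+=O(1/t)$. Its mean is $\|\mu_c\|\ge t-O(1/t)$, and hence $\mathbb E|\zeta-t|=O(1/t)$. Therefore

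$$
\|\mu_c\|^2=t^2+O(1),\qquad \langle z,\mu_c\rangle=t^2+O_P(1).
$$

Now $(1+\eta)s\le s_*\le2L^2/L'$. With $w=\min(s_*,L)\to\infty$, both $\gamma$ and $\sqrt s$ are $o(w)$. By Lemma 5, with high probability every empirical mean has squared norm $t^2+s+o(w)$, and the true one satisfies $\langle z,a\rangle\ge t^2-o(w)$.

On this event, an error requires $\langle z,a_j\rangle\ge t^2-o(w)$ for some wrong class $j$. By (2), the law of $z$ given $a_j$ is at most $2\sigma$. The error is therefore at most

$$
o(1)+O(C')\,\bar\Phi\Big(\frac{t^2-o(w)}{\sqrt{t^2+s+o(w)}}\Big).
$$

The square of the argument is $t^2/(1+x)$, where $x=s/t^2+o(s_*/L)$. Define $q\in(r_*,1)$ by

$$
\frac{1-q}{q}=\frac{s_*}{2L(1+\eta/2)}.
$$

Eventually $x\le(1-q)/q$, so the argument is at least $\sqrt q\,t$. Since $\bar\Phi(x)\asymp e^{-x^2/2}/(1+x)$ for $x\ge0$, and $(1+t)^q\le1+\sqrt q\,t$, we have $\bar\Phi(\sqrt q\,t)=O(C^{-q})$.

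Finally, $q-r_*\ge\frac\eta3r_*(1-r_*)$. The error is thus at most $o(1)+O(e^{-\eta r_*(1-r_*)L/3})$. The quantity $r_*(1-r_*)L$ is at least $L'/2$ if $r_*\le1/2$, and at least $s_*/8$ otherwise. Both tend to infinity. ∎

## Appendix E. Proof of Thm. 4

**Part 1.** By Lemma 1 and (1), there is a constant $c$ such that every tensor $T$ of order $t$ satisfies

$$
\Big|\int\langle T,z^{\otimes t}\rangle\,d(\nu-\sigma)\Big|\le\|T\|\,(ctd)^{t/2}C^{-p/2}. \tag{10}
$$

*Class moments.* We use a tensor-power argument in the style of the Welch bounds. For $t=1$, let $B_i=\mu_i$. For $t=2$, let $B_i=M_i-I$, which has trace zero. In both cases, $q_i(z)=\langle B_i,z^{\otimes t}\rangle$ has mean $\langle B_i,B_j\rangle$ under $\nu_j$.

Let $J$ be the largest even integer with $d^{tJ}\le C^{p+1}$. Then $J\to\infty$ and $J\le d^{o(1)}$. Put

$$
Q=\sum_{i,j}\langle B_i,B_j\rangle^J=\Big\|\sum_iB_i^{\otimes J}\Big\|^2\ge\sum_i\|B_i\|^{2J}.
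$$

Since $q_i^J$ is homogeneous and nonnegative, its spherical mean is at most its Gaussian mean. Hypercontractivity then gives $\int q_i^J\,d\sigma\le(2J)^J\|B_i\|^J$. Also $\sum_i\|B_i\|^J\le\sqrt{CQ}$. By Jensen's inequality and (10),

$$
\frac QC\le\int\sum_iq_i^J\,d\nu\le(2J)^J\sqrt{CQ}+\sqrt Q\,(ctJd)^{tJ/2}C^{-p/2}\le(c'J)^J\sqrt{CQ}.
$$

Hence $\mathrm{Avg}_i\|B_i\|^{2J}\le Q/C\le(c'J)^{2J}C^2$.

Let $\Lambda=d^{2/(p+1)}$. Since $C^{2/J}=\Lambda^td^{o(1)}$, both $\|\mu_i\|^2$ and $\|M_i-I\|_F$ have root mean square at most $\Lambda d^{o(1)}$ over classes. Markov's inequality gives $V_{ij}\ge d^{1-o(1)}/\Lambda$ for most pairs, which is the first claim.

*Accuracy.* The hypothesis on $m$ says that $s=d/m\ge\Lambda^2d^\eta$. Let $z$ come from a random class, and let $a$ be $1/m$ times a sum of at most $m$ further samples from that class. Then

$$
\mathbb E\langle z,a\rangle^2\le\mathrm{Avg}_i\big[\operatorname{tr}M_i^2/m+\mu_i^\top M_i\mu_i\big]\le s+\Lambda^2d^{o(1)}=(1+o(1))s.
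$$

For an empirical mean, $\|a\|^2-s=\frac1m\sum_l\langle z_l,a-z_l/m\rangle$. This too has $L^2$ norm at most $(1+o(1))\sqrt s$. So for fixed $K>0$, the shifted true score $S(z,a)+s/2$ exceeds $K\sqrt s$ with probability at most $3/K^2$, for large $d$.

Let $a'$ be the empirical mean of an independent random class. The event $\mathcal E=\{|\|a'\|^2-s|\le2\sqrt s\}$ has probability $\pi\ge1/2$. Define

$$
\psi(z)=\Pr\big(\mathcal E,\ \langle z,a'\rangle>(K+1)\sqrt s\ \big|\ z\big).
$$

On the event inside this probability, the shifted score of $a'$ exceeds $K\sqrt s$.

Since $\log d=o(L)$, (10) and the method of moments show that projections of $z\sim\nu$ onto any two orthonormal vectors are asymptotically independent standard normals, uniformly in the vectors. For an independent copy $a''$ of $a'$,

$$
\mathbb E\langle a',a''\rangle^2\le\|\mathrm{Avg}_iM_i\|_{\rm op}\,\mathbb E\|a''\|^2=O(s)=o(s^2).
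$$

Thus $a'/\sqrt s$ and $a''/\sqrt s$ are asymptotically orthonormal in probability. It follows that $\mathbb E\psi=\pi\bar\Phi(K+1)+o(1)$ and $\mathbb E\psi^2=(\mathbb E\psi)^2+o(1)$. Hence $\psi(z)\ge\bar\Phi(K+1)/2-o_P(1)$.

Keep a fixed number $N$ of the wrong classes. Up to $O(N^2/C)$ in total variation, they are independent of each other and of the true class. Therefore

$$
\limsup\ \mathrm{accuracy}\le3/K^2+\big(1-\bar\Phi(K+1)/2\big)^N.
$$

Let $N\to\infty$ and then $K\to\infty$.

**Part 2.** We use dual BCH codes, the standard source of signs with limited independence [23]. Fix $0<\alpha<2/(p+1)$ within $\eta/4$ of $2/(p+1)$. Choose $n=2^b-1\asymp d^\alpha$, and let $j$ be maximal with $(n+1)^j\le C/d$. Then $j=(1+o(1))L/(\alpha\log d)$, and $2j+1\le n$ for large $d$.

There is a binary BCH code $\mathcal B$ of length $n$ with minimum distance at least $2j+1$ and $|\mathcal B^\perp|\le(n+1)^j$. View the words of $\mathcal B^\perp$ as sign vectors. To each word, assign $\lfloor C/|\mathcal B^\perp|\rfloor$ classes, with law $\sigma$ conditioned on the first $n$ signs being that word. Give the remaining classes, at most a $1/d$ fraction, the average of these laws.

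*Excess loss.* The density of $\nu$ relative to $\sigma$ is $\sum_{w\in\mathcal B}\chi_w$, where $\chi_w(z)=\prod_{i\in w}\operatorname{sign}z_i$. Flipping one coordinate in both arguments of $k$ shows that cross terms vanish. Hence

$$
\Delta(\nu)=\sum_{0\ne w\in\mathcal B}\iint\chi_w(z)\chi_w(z')\,k(z,z')\,d\sigma\,d\sigma.
$$

Let $u,u'$ be independent uniform unit vectors. Averaging over signs, the term for $w$ equals

$$
\frac1Z\,\mathbb E\prod_{i\in w}\sinh(\beta|u_iu_i'|)\prod_{i\notin w}\cosh(\beta|u_iu_i'|)\ \le\ e^\beta\beta^{|w|}\,\mathbb E\prod_{i\in w}u_i^2\ \le\ e^\beta(\beta/d)^{|w|}.
$$

Here we used $Z\ge1$, $\sinh x\le xe^x$, $\cosh x\le e^x$ and $\sum_i|u_iu_i'|\le1$.

Two distinct codewords of weight $t$ cannot share $t-j$ ones, so there are at most $n^{t-j}$ of them. For large $d$, Lemma 1 gives

$$
\varepsilon(f)\le e^\beta n^{-j}\sum_{t>2j}(\beta n/d)^t\le(\beta^2n/d^2)^j=C^{-(2/\alpha-1)+o(1)}\le C^{-p}.
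$$

*Geometry and accuracy.* A class assigned to a word has mean equal to that word, padded with zeros, times $\mathbb E_\sigma|z_1|\asymp1$. Its law is a 1-Lipschitz image of $\sigma$. The spherical Poincaré inequality therefore gives $\Sigma_c\preceq2I$.

The coordinates of a uniform word of $\mathcal B^\perp$ are pairwise independent and unbiased. So, except with probability $O(1/n)$, two random classes $c,c'$ are both assigned to words and satisfy $\|\mu_c-\mu_{c'}\|^2\asymp n$. For these pairs, $V_{cc'}=O(d/n)$ and $\tilde V_{cc'}=O(1/n)$.

Write the query as $\mu_c+e$, the empirical means as $\mu_c+\xi$ and $\mu_{c'}+\xi'$, and $D=\mu_c-\mu_{c'}$. The difference of squared distances is

$$
\|D\|^2+2\langle D,e-\xi'\rangle-2\langle e,\xi'-\xi\rangle+\|\xi'\|^2-\|\xi\|^2.
$$

Its mean is $\|D\|^2\asymp n$, since the two covariances have equal trace. The identity $\|e\|^2=d-\|\mu_c\|^2-2\langle\mu_c,e\rangle$ gives $\operatorname{Var}\|\xi\|^2=O(n/m^3+d/m^2)$, and likewise for $\xi'$. The total variance is therefore $O(n+d/m)$.

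By Chebyshev's inequality, the pairwise error is $O(1/n+d/(mn^2))=O(d^{-\alpha}+d^{-\eta/2})$. A union bound over the $C'\le d^{o(1)}$ classes completes the proof. ∎
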